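\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ones{\mathbf{1}}
\def\cut{\mathrm{cut}}
\def\Ncut{\mathrm{NCut}}
\def\bal{\mathrm{bal}}
\def\vol{\mathrm{vol}}
\def\gvol{\mathrm{gvol}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\title{Constrained Normalized Cuts with Global Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must-link and cannot-link constraints are a common way to guide a clustering method. Rangapuram and Hein showed that the normalized cut problem with such constraints has a tight continuous relaxation. Their relaxation needs a penalty parameter that grows with the volume of the graph, and it is non-convex, so the computed partition has no guarantee relative to the optimum. We strengthen their theorem in both respects. First, a penalty of the order of the maximum degree suffices once the implied constraints are added. Second, we give a convex relaxation and a polynomial-time rounding which satisfies any number of constraints exactly. The result is within a factor $O(\sqrt{\log n})$ of the optimum, and within a constant factor if the graph Laplacian has a bounded number of small eigenvalues. It also obeys a Cheeger-type bound whose leading constant is optimal under the Unique Games Conjecture. The guarantees extend to the soft formulation for every value of the penalty parameter.
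\end{abstract}

\section{Introduction}

Pairwise similarities often admit several reasonable clusterings of the same data. A user can select among them by declaring that certain pairs of items must, or cannot, lie in the same cluster \cite{Wag01}. In graph-based clustering this leads to the problem of minimizing the normalized cut \cite{SM00} over all partitions which respect the declared pairs.

Building on $1$-spectral clustering \cite{HB10,HS11}, Rangapuram and Hein \cite{RH12} proved that this problem is equivalent to minimizing a continuous functional $F_\gamma$. The penalty parameter has to satisfy $\gamma\ge\lambda_0\gvol(V)/4$, where $\lambda_0$ is the normalized cut of some feasible partition and $\gvol(V)$ is the total vertex weight. B\"uhler et al.\ \cite{BRSH13} extended the equivalence to all constrained ratios of non-negative set functions, with a threshold of the same global type. The algorithms of both papers guarantee descent. They give no bound on the ratio between the value found and the optimal one.

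Without constraints, several such bounds are known. Besides Cheeger's inequality, one has the $O(\sqrt{\log n})$-approximation of Arora, Rao and Vazirani \cite{ARV09} and approximation factors in terms of higher eigenvalues \cite{KLLOT13,RV17}. The closest result with hard constraints is due to Krauthgamer and Wagner \cite{KW16}. Extending \cite{Tre13}, they obtain a Cheeger-type bound for \emph{one} cannot-link constraint, and they also obtain the factor $O(\sqrt{\log n})$ in this case. Reducing $m$ disjoint cannot-links to their setting by enumeration takes $2^{m-1}$ calls. The problem of choosing among these possibilities contains Min UnCut, which has an $O(\sqrt{\log n})$-approximation \cite{ACMM05} but no balancing term. The generalized spectral method of \cite{CKCMP16} optimizes a different ratio and does not enforce the constraints.

In this paper we first show that the relaxation of \cite{RH12} is tight above a \emph{local} threshold. For the normalized cut this threshold is at most three times the maximum degree, once the implied constraints are added (Theorem \ref{th:tight}). Our main result (Theorem \ref{th:main}) is a global guarantee for \emph{arbitrarily many} constraints, to our knowledge the first one. If $\lambda^*$ is the optimal constrained normalized cut, we find in randomized polynomial time a partition which satisfies all constraints and has normalized cut at most
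\[
\min\Big\{O(\sqrt{\log n})\,\lambda^*,\quad
\min_{k\ge2}O\big(\sqrt k+\mu_k^{-1/2}\big)\,\lambda^*,\quad
\tfrac{2\sqrt2}{\pi}\sqrt{\lambda^*}+O\big((\lambda^*)^{2/3}\big)\Big\}.
\]
Here $\mu_k$ is the $k$-th smallest eigenvalue of the normalized Laplacian, which does not depend on the constraints. Corresponding bounds hold for general vertex weights, and for the global minimum of $F_\gamma$ at every $\gamma$. Finally, we show that the best achievable approximation factor equals, up to constants, the larger of those of two special cases, and that the constant $2\sqrt2/\pi$ is optimal under the Unique Games Conjecture. The results are theoretical. Our algorithm solves a semidefinite program, and we do not claim that it scales like the method of \cite{RH12}.

\medskip\noindent{\bf Notation.}
We follow \cite{RH12}. The graph $G$ is connected and has vertex set $V=\{1,\dots,n\}$, $n\ge2$, symmetric edge weights $w_{ij}\ge0$ with $w_{ii}=0$, degrees $d_i=\sum_jw_{ij}$ and vertex weights $b_i>0$. For a vector $p$ and a matrix $h$ we write $p(A)=\sum_{i\in A}p_i$ and $h(A,A')=\sum_{i\in A,j\in A'}h_{ij}$. With $\overline C=V\setminus C$, $\vol(C)=d(C)$ and $\gvol(C)=b(C)$, let
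\[
\cut(C)=2w(C,\overline C),\qquad
\bal(C)=2\,\frac{\gvol(C)\gvol(\overline C)}{\gvol(V)},\qquad
\Ncut(C)=\frac{\cut(C)}{\bal(C)}.
\]
The usual normalized cut is the case $b=d$. We put $p_i=b_i/\gvol(V)$. The eigenvalues of $(\mathrm{diag}(d)-w)f=\mu\,\mathrm{diag}(b)f$ are $0=\mu_1<\mu_2\le\dots\le\mu_n$. Norms are Euclidean and all implied constants are absolute. As is customary, we treat convex programs and eigenproblems as solved exactly.

\section{The Constrained Problem and its Relaxations}

The must-link and cannot-link constraints are given by symmetric matrices $q^m,q^c\in\{0,1\}^{n\times n}$ with zero diagonal. The \emph{constraint graph} has the weight matrix $q=q^m+q^c$.

\begin{definition}
A partition $(C,\overline C)$ is \textbf{consistent} if it violates no constraint, and \textbf{non-trivial} if $\emptyset\ne C\ne V$.
\end{definition}

Let $\hat T(C)$ be twice the number of violated constraints. For $\gamma\in[0,\infty]$, with $\infty\cdot0=0$, put
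\[
\hat F_\gamma(C)=\frac{\cut(C)+\gamma\,\hat T(C)}{\bal(C)},\qquad
\lambda_\gamma^*=\min_{\emptyset\ne C\ne V}\hat F_\gamma(C).
\]
Then $\lambda^*:=\lambda^*_\infty$ is the optimal constrained normalized cut. Whenever this hard problem is considered, we assume that a non-trivial consistent partition exists. For finite $\gamma$, the functional of \cite{RH12} is
\[
F_\gamma(f)=\frac{\sum_{i,j}(w_{ij}+\gamma q^m_{ij})|f_i-f_j|+\gamma\sum_{i,j}q^c_{ij}\big(\max(f)-\min(f)-|f_i-f_j|\big)}{\sum_ib_i\,|f_i-\inner{p,f}|}.
\]
By \cite[Lemma 2.2 and Theorem 2.2]{RH12}, $F_\gamma(\ones_C)=\hat F_\gamma(C)$, and the best non-trivial level set $C$ of a non-constant $f$ satisfies $\hat F_\gamma(C)\le F_\gamma(f)$. Hence
\begin{equation}\label{eq:RH}
\min_{f\text{ non-constant}}F_\gamma(f)=\lambda^*_\gamma .
\end{equation}

\subsection{A tight relaxation with a local penalty}

Fix a non-trivial consistent $C_0$. Let $\lambda_0=\Ncut(C_0)$ and $m_i=d_i+\lambda_0b_i$, and define
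\[
\gamma_0=\max_K\ \max_{\emptyset\ne A\subsetneq K}\frac{\min\{m(A),m(K\setminus A)\}}{q(A,K\setminus A)},
\]
where $K$ ranges over the connected components of the constraint graph. If there are no constraints, $\gamma_0=0$. This number bounds the cost of repairing a partition.

\begin{lemma}\label{le:repair}
For every $C\subset V$ there is a consistent, possibly trivial, $C'$ such that for all $t\in[0,\lambda_0]$,
\[
\cut(C')-t\,\bal(C')\le\cut(C)-t\,\bal(C)+\gamma_0\hat T(C).
\]
\end{lemma}
\begin{proof}
For a component $K$ let $A_K=K\cap(C\triangle C_0)$. The constraints in $K$ which $C$ violates are exactly those between $A_K$ and $K\setminus A_K$. Thus $\hat T(C)=2\sum_Kq(A_K,K\setminus A_K)$. They are all repaired if every vertex of $A_K$ changes sides, and also if every vertex of $K\setminus A_K$ does. In each component we move the set with the smaller value of $m$. Moving vertex $i$ changes $\cut$ by at most $2d_i$ and $\bal$ by at most $2b_i$. So $\cut-t\,\bal$ increases by at most $2\sum_K\min\{m(A_K),m(K\setminus A_K)\}\le\gamma_0\hat T(C)$.
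\end{proof}

\begin{theorem}\label{th:tight}
For every finite $\gamma>\min\{\gamma_0,\ \lambda_0\gvol(V)/4\}$,
\[
\lambda^*=\min_{f\text{ non-constant}}F_\gamma(f),
\]
and the best level set of any minimizer is an optimal consistent partition.
\end{theorem}
\begin{proof}
The second threshold is that of \cite[Theorem 2.3]{RH12}. Let $\gamma>\gamma_0$ and let $C$ be non-trivial and inconsistent. For $t=\lambda^*$ the left-hand side in Lemma \ref{le:repair} is non-negative. Since $\hat T(C)>0$, we get $\hat F_\gamma(C)>\hat F_{\gamma_0}(C)\ge\lambda^*$. Hence the minimizers of $\hat F_\gamma$ are the optimal consistent partitions, and \eqref{eq:RH} applies.
\end{proof}

One always has $\gamma_0\le\frac12\max_Km(K)$. Moreover, the relation between any two vertices of a component is implied by the given constraints. After adding these implied constraints we have $q(A,K\setminus A)=|A||K\setminus A|$, so $\gamma_0\le\max_im_i$. For $b=d$ we have $\lambda_0\le2$ and obtain
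\[
\gamma_0\le(1+\lambda_0)\max_id_i\le3\max_id_i .
\]
On bounded-degree expanders this is a constant, whereas the threshold of \cite{RH12} is of order $n$.

The first of these two inequalities is asymptotically sharp as a condition for tightness. Join two unweighted cliques of size $N$ by one edge, and put a must-link on this edge. Every non-trivial consistent partition splits a clique and so cuts at least $N-1$ edges. The partition into the two cliques cuts one edge and maximizes $\bal$. Tightness therefore requires $\gamma\ge N-2$, while $(1+\lambda_0)\max_id_i=N+O(1)$ for an optimal $C_0$.

\subsection{A convex relaxation of $\hat F_\gamma$}

Fix $\gamma\in[0,\infty]$. For finite $\gamma$ let $\nu^+=(w+\gamma q^m)/\gvol(V)$ and $\nu^-=\gamma q^c/\gvol(V)$. For $\gamma=\infty$ let $\nu^+=w/\gvol(V)$ and $\nu^-=0$. We put
\[
\rho=\max_i\frac1{p_i}\sum_j(\nu^+_{ij}+\nu^-_{ij}).
\]
For hard constraints $\rho=\max_id_i/b_i$, which is $1$ for the usual normalized cut. For unit vectors let $D(u,u')=\frac14\norm{u-u'}^2\in[0,1]$. For a family $v=(v_1,\dots,v_n)$ of unit vectors let
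\[
R(v)=\sum_{i,j}\big(\nu^+_{ij}D(v_i,v_j)+\nu^-_{ij}D(v_i,-v_j)\big),\qquad
S(v)=\sum_{i,j}p_ip_jD(v_i,v_j).
\]
We identify $C$ with the sign vector $x=\ones_C-\ones_{\overline C}$, viewed as a family of unit vectors on a line. We call $x$ \emph{admissible} if $\gamma<\infty$ or $x$ is consistent. For admissible non-trivial $x$ one has $R(x)/S(x)=\hat F_\gamma(C)$.

The relaxation minimizes $R(v)/S(v)$ over unit vectors $v_i\in\R^{n+1}$, subject to three conditions:
\begin{enumerate}
\item $S(v)\ge\min_ip_i$;
\item if $\gamma=\infty$, then $v_i=v_j$ for all must-links and $v_i=-v_j$ for all cannot-links;
\item $D$ satisfies the triangle inequality on $X=\{\pm v_1,\dots,\pm v_n\}$, or equivalently
\begin{equation}\label{eq:tri}
|\inner{u'',u-u'}|\le2D(u,u')\qquad\text{for all }u,u',u''\in X.
\end{equation}
\end{enumerate}
These conditions, as well as $R$ and $S$, are affine in the Gram matrix. Rescaling to $S=1$ therefore gives a semidefinite program of polynomial size. From now on $v$ is an optimal solution, and
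\[
\delta=S(v),\qquad\lambda=R(v)/\delta .
\]

\begin{lemma}\label{le:basic}
We have $0<\delta\le\frac12$ and $\lambda\le\lambda^*_\gamma\le2\rho$.
\end{lemma}
\begin{proof}
The first claim follows from condition 1 and $\delta=\frac12(1-\norm{\sum_ip_iv_i}^2)$. A sign vector has $S(x)=2p(C)p(\overline C)\ge\min\{p(C),p(\overline C)\}$. So every admissible non-trivial $x$ is feasible, and $\lambda\le\lambda^*_\gamma$. For $\gamma=\infty$ it also satisfies $R(x)\le2\rho\min\{p(C),p(\overline C)\}\le2\rho S(x)$. For finite $\gamma$ take uniformly random signs. Every pair of distinct vertices contains one other than a fixed heaviest vertex, so $\E R(x)\le\rho(1-\max_ip_i)$. Also $\E S(x)=\frac12(1-\sum_ip_i^2)\ge\frac12(1-\max_ip_i)$. As $R(x)\ge\lambda^*_\gamma S(x)$ for all $x$, the claim follows.
\end{proof}

\section{Algorithm for the Constrained Normalized Cut Problem}

A map $x:X\to\{\pm1\}$ is \emph{odd} if $x(-u)=-x(u)$. Every odd map gives an admissible sign vector $x_i=x(v_i)$. This is how we satisfy all constraints at once. Suppose that a random odd map satisfies
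\[
\Pr[x(u)\ne x(u')]\le\psi(u)\sqrt{D(u,u')}+L\,D(u,u')\qquad\text{for all }u,u'\in X,
\]
with a function $\psi\ge0$ and a number $L$. Applying this to the pairs $(v_i,\pm v_j)$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E R(x)\le\Big(\rho\lambda\delta\sum_ip_i\psi(v_i)^2\Big)^{1/2}+L\lambda\delta .
\end{equation}
A uniformly random hyperplane through the origin separates two vectors $z,z'$ at angle $\theta$ with probability $\theta/\pi$ \cite{GW95}. We will also use the elementary facts
\begin{equation}\label{eq:angle}
\theta/\pi\le\sin(\theta/2),\qquad 2\min\{\norm z,\norm{z'}\}\sin(\theta/2)\le\norm{z-z'}.
\end{equation}

We need three known rounding results, each of which runs in randomized polynomial time. In (R2) and (R3), $W\subset V$, the points $z_i\in X$ $(i\in W)$ are not all equal, $h$ is symmetric and non-negative, and the sums run over $i,j\in W$. The set $\emptyset\ne A\subsetneq W$ which is found does not separate equal points.
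\begin{itemize}
\item[(R1)] The Min UnCut rounding of \cite{ACMM05}. For non-negative weights on the pairs of $X$, one finds an odd map whose separated pairs have total weight at most $O(\sqrt{\log n})$ times the weighted sum of $D$. In particular one gets $R(x)\le O(\sqrt{\log n})R(v)$.
\item[(R2)] The rounding of \cite{ARV09}, see \cite{FHL08} for the form with vertex weights. With $\beta=O(\sqrt{\log n})$ one finds $A$ such that
\begin{equation}\label{eq:sparse}
\frac{h(A,W\setminus A)}{p(A)\,p(W\setminus A)}\le\beta\,\frac{\sum h_{ij}D(z_i,z_j)}{\sum p_ip_jD(z_i,z_j)} .
\end{equation}
\item[(R3)] The rounding of Euclidean embeddings \cite{LLR95}. Suppose that a map $\varphi$ into Euclidean space is given with $\norm{\varphi(z_i)-\varphi(z_j)}\le D(z_i,z_j)$ and $\sum p_ip_j\norm{\varphi(z_i)-\varphi(z_j)}\ge\beta_0^{-1}\sum p_ip_jD(z_i,z_j)$. Then one finds $A$ satisfying \eqref{eq:sparse} with $\beta=O(\beta_0)$.
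\end{itemize}

\subsection{Balancing a consistent partition via switching}

The partition given by (R1) has a small cut, but it can be arbitrarily unbalanced. The next lemma corrects this in such a way that the losses of the two steps add rather than multiply. It combines switching of signed graphs \cite{Zas82} with the repeated removal of sparse cuts from \cite{LR99}.

We call a subset of $V$ \emph{saturated} if $\gamma<\infty$ or if it is a union of components of the constraint graph. For an admissible $x$ define
\[
z_i=x_iv_i\in X,\qquad
h_{ij}=\begin{cases}\nu^+_{ij}&\text{if }x_i=x_j,\\ \nu^-_{ij}&\text{if }x_i\ne x_j.\end{cases}
\]
If $\gamma=\infty$, then $z$ is constant on the components of the constraint graph. So for saturated $W$ the sets found by (R2) and (R3) are saturated.

\begin{lemma}\label{le:switch}
Let $x$ be admissible with $R(x)\le\alpha\lambda\delta$. Suppose that for every saturated $W$ with
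\begin{equation}\label{eq:W}
p(W)\ge\tfrac78,\qquad\sum_{i,j\in W}p_ip_jD(z_i,z_j)\ge\delta/3,
\end{equation}
one can find a saturated $\emptyset\ne A\subsetneq W$ satisfying \eqref{eq:sparse}. Then at most $n$ such calls yield an admissible non-trivial $x'$ with $R(x')/S(x')\le(16\alpha+12\beta)\lambda$.
\end{lemma}
\begin{proof}
If $S(x)\ge\delta/16$, take $x'=x$. So assume $S(x)<\delta/16$. The distance $D(z_i,z_j)$ equals $D(v_i,v_j)$ if $x_i=x_j$, and $D(v_i,-v_j)$ otherwise. Hence
\[
\sum_{i,j}h_{ij}D(z_i,z_j)\le\lambda\delta,\qquad S(z)\ge\delta-S(x)\ge\tfrac{15}{16}\delta .
\]
Start with $Y=\emptyset$. As long as $p(Y)<\delta/4$, the set $W=V\setminus Y$ satisfies \eqref{eq:W}, because $\delta\le\frac12$ and the pairs meeting $Y$ contribute at most $2p(Y)<\delta/2$ to $S(z)$. Find $A$, replace it by $W\setminus A$ if that set is lighter, and add it to $Y$. By \eqref{eq:sparse}, $h(A,W\setminus A)\le3\beta\lambda\,p(A)$. When the process stops,
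\[
h(Y,\overline Y)\le3\beta\lambda\,p(Y),\qquad\delta/4\le p(Y)\le\tfrac12(1+\delta/4)\le\tfrac9{16}.
\]
Let $x'$ arise from $x$ by changing the signs on $Y$. It is admissible because $Y$ is saturated. A pair separated by $Y$ contributes $h_{ij}$ to $R(x')$, and any other pair contributes the same as to $R(x)$. Thus
\begin{align*}
R(x')&\le R(x)+2h(Y,\overline Y)\le(4\alpha+6\beta)\lambda\,p(Y),\\
S(x')&\ge2p(Y)p(\overline Y)-S(x)\ge\tfrac78p(Y)-\tfrac14p(Y)\ge\tfrac12p(Y).\qedhere
\end{align*}
\end{proof}

\subsection{Rounding on graphs with few small eigenvalues}

We now supply the two inputs of Lemma \ref{le:switch} with losses which do not depend on $n$. The first lemma is a single-scale variant of Goemans' embedding of low-dimensional $\ell_2^2$ metrics, see \cite{RV17}.

\begin{lemma}\label{le:linear}
Let $\Pi$ be an orthogonal projection of rank at most $k$ and let $t>0$. One can compute a linear map $\Lambda_t$ such that for all $u,u'\in X$,
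\[
\norm{\Lambda_t(u-u')}\le4D(u,u'),\qquad\text{and}\qquad
\norm{\Lambda_t(u-u')}\ge t/\sqrt k\quad\text{if }\norm{\Pi(u-u')}^2\ge t .
\]
\end{lemma}
\begin{proof}
Let $\Xi$ be the set of differences $\xi$ of points of $X$ with $\norm{\Pi\xi}^2\ge t$. If $\Xi$ is empty, take $\Lambda_t=0$. Otherwise let $M$ have minimal Frobenius norm in the convex hull of $\{\xi\xi^T:\xi\in\Xi\}$, and put $\Lambda_t=M^{1/2}$. By \eqref{eq:tri}, $|\inner{\xi,u-u'}|\le4D(u,u')$ for $\xi\in\Xi$, which gives the upper bound. By minimality, every $\xi\in\Xi$ satisfies
$\norm{\Lambda_t\xi}^2=\inner{M,\xi\xi^T}\ge\norm M_F^2\ge\inner{M,\Pi}^2/k\ge t^2/k$.
\end{proof}

Part (ii) of the next lemma is a version with vertex weights of the theorem of Rabani and Venkat \cite{RV17}, and its case distinction goes back to \cite{LR99}. Part (i) is the step which handles the constraints.

\begin{lemma}\label{le:spectral}
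Let $2\le k\le n$. In randomized polynomial time,
\begin{enumerate}
\item[(i)] one finds an admissible $x$ with $R(x)\le O(\sqrt k+\sqrt{\rho/\mu_k})\,\lambda\delta$;
\item[(ii)] if $\mu_k\ge120\lambda$, one finds the sets $A$ required in Lemma \ref{le:switch} with $\beta=O(\sqrt k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand $v_i=\sum_lf_l(i)c_l$, where the eigenvectors $f_l$ belonging to $\mu_l$ are orthonormal with respect to $p$. Then $\sum_l\mu_l\norm{c_l}^2=2\sum_{i,j}w_{ij}D(v_i,v_j)/\gvol(V)\le2\lambda\delta$. The projection $\Pi$ onto the span of $c_1,\dots,c_k$ therefore satisfies
\begin{equation}\label{eq:resid}
\sum_ip_i\norm{v_i-\Pi v_i}^2\le\sum_{l>k}\norm{c_l}^2\le2\lambda\delta/\mu_k .
\end{equation}

(i) Take $\Lambda=\Lambda_2$ from Lemma \ref{le:linear} and define on $X$
\[
\chi(u)=\max\{0,\ 1-\sqrt k\norm{\Lambda u}\},\qquad\Phi(u)=\big(\sqrt k\,\Lambda u,\ \chi(u)\,u\big).
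\]
Then $\Phi(-u)=-\Phi(u)$ and $\norm{\Phi(u)}\ge\frac12$. Since $|\chi(u)-\chi(u')|\le4\sqrt kD(u,u')$,
\[
\norm{\Phi(u)-\Phi(u')}\le8\sqrt k\,D(u,u')+2\chi(u)\sqrt{D(u,u')}.
\]
Rounding $\Phi$ by a random hyperplane gives an odd map. By \eqref{eq:angle} it separates $u$ and $u'$ with probability at most $\norm{\Phi(u)-\Phi(u')}$. If $\norm{\Pi u}^2\ge\frac12$, then Lemma \ref{le:linear} for the pair $u,-u$ shows $\chi(u)=0$. Hence \eqref{eq:resid} and Markov's inequality give $\sum_ip_i\chi(v_i)^2\le4\lambda\delta/\mu_k$. By \eqref{eq:cs}, $\E R(x)\le(8\sqrt k+4\sqrt{\rho/\mu_k})\lambda\delta$. With probability at least $\frac12$, $R(x)$ is at most twice this bound.

(ii) Let $W$ satisfy \eqref{eq:W}. Draw $i,j$ independently from $p$ conditioned on $W$, and let $\delta'=\E D(z_i,z_j)\ge\delta/3$.

Suppose first that a $D$-ball of radius $\delta'/4$ around one of the points has probability at least $\frac12$. Let $\varphi$ be the $D$-distance to the set of points in this ball. Then $\delta'\le2\E\varphi(z_i)+\delta'/2$. As $\varphi$ vanishes on the ball, $\E|\varphi(z_i)-\varphi(z_j)|\ge\E\varphi(z_i)\ge\delta'/4$. So (R3) applies with $\beta_0=4$.

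Otherwise $\norm{z_i-z_j}^2>\delta'$ with probability at least $\frac12$. Since $z_i=\pm v_i$, \eqref{eq:resid} gives
\[
\E\norm{(I-\Pi)(z_i-z_j)}^2\le2\,\E\norm{(I-\Pi)z_i}^2\le\tfrac{32}7\lambda\delta/\mu_k\le\delta'/8 .
\]
By Markov's inequality, $\norm{\Pi(z_i-z_j)}^2\ge\delta'/2$ with probability at least $\frac14$. So (R3) applies to $\varphi=\frac14\Lambda_{\delta'/2}$ with $\beta_0=32\sqrt k$.
\end{proof}

\subsection{A Cheeger-type rounding}

Rounding $v$ by a hyperplane gives $\E R(x)=O(\sqrt{\rho\lambda\delta})$, while $\E S(x)$ can be of order $\delta$. This is too weak when $\delta$ is small. We split each vector into a part which can be rounded at linear cost and a part which is almost orthogonal between typical vertices. The aim is the same as in global correlation rounding \cite{BRS11,RT12}, and the idea that triangle inequalities can replace a hierarchy of relaxations appears in \cite{DV14}. Here the splitting has to commute with $u\mapsto-u$, and its errors have to be small relative to $\delta$.

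Choose $e\in\{v_1,\dots,v_n\}$ with $\sum_ip_iD(v_i,e)\le\delta$, which is possible by averaging. Write $a(u)=\inner{u,e}$, $u^\perp=u-a(u)e$ and $\sigma_i=\norm{v_i^\perp}^2$. Then $\sigma_i=1-a(v_i)^2\le4D(v_i,e)$, so $\sum_ip_i\sigma_i\le4\delta$. Fix $\eta\in(0,\frac1{256}]$. Let $y(u)$ be the projection of $u$ onto the span of the eigenvectors of
\[
\Sigma=\sum_lp_l\,\frac{v_l^\perp(v_l^\perp)^T}{\sigma_l+\delta}
\]
with eigenvalue larger than $\eta$. Since $\Sigma e=0$, we obtain an orthogonal decomposition
\[
u=a(u)e+y(u)+r(u),
\]
which is linear in $u$. We put $\ell(u)=a(u)e+y(u)$ and, for $u\in X$, $s(u)=\norm{r(u)}^2=1-\norm{\ell(u)}^2$.

\begin{lemma}\label{le:split}
For all $u,u'\in X$,
\[
|s(u)-s(u')|\le\frac{36}\eta D(u,u'),\qquad\norm{y(u)}\norm{\ell(u)-\ell(u')}\le\frac{18}\eta D(u,u').
\]
Moreover, $\sum_{i,j}p_ip_j|\inner{r(v_i),r(v_j)}|\le5\sqrt\eta\,\delta$.
\end{lemma}
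\begin{proof}
Let $D=D(u,u')$. By \eqref{eq:tri}, $|a(u)-a(u')|\le2D$ and $|\inner{v_l^\perp,u-u'}|\le4D$. Next choose $e'=\pm e$ such that $t=\inner{v_l,e'}\ge0$. Then $v_l^\perp=(v_l-e')+(1-t)e'$, and \eqref{eq:tri} gives
\[
|\inner{v_l^\perp,u}|\le2D(v_l,e')+1-t=2(1-t)\le2\sigma_l .
\]
It follows that
\[
\eta\norm{y(u)}^2\le\inner{u,\Sigma u}\le\sum_l\frac{4p_l\sigma_l^2}{\sigma_l+\delta}\le16\delta,\qquad
\eta\norm{y(u)-y(u')}^2\le\inner{u-u',\Sigma(u-u')}\le\frac{16D^2}\delta .
\]
Thus $\norm{y(u)}\norm{y(u)-y(u')}\le16D/\eta$, and likewise with $u$ and $u'$ exchanged. We get $|s(u)-s(u')|\le4D+32D/\eta$ and $\norm{y(u)}\norm{\ell(u)-\ell(u')}\le2D+16D/\eta$, which imply the first two claims.

Let $r_i=r(v_i)$. Then $\inner{r_j,r_i}=\inner{v_j^\perp,r_i}$ and $\inner{r_i,\Sigma r_i}\le\eta\norm{r_i}^2\le\eta\sigma_i$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{i,j}p_ip_j|\inner{r_i,r_j}|\Big)^2\le\sum_jp_j(\sigma_j+\delta)\cdot\sum_ip_i\inner{r_i,\Sigma r_i}\le5\delta\cdot4\eta\delta .\qedhere
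\]
\end{proof}

To round $\ell$ we use hyperplanes which rarely pass close to $\pm e$. For $t=1,2,3$ let $g_t=\xi_te+g_t^\perp$, where $g_t^\perp$ is standard Gaussian in $e^\perp$, $\xi_t$ has density $\frac12|\xi|\exp(-\xi^2/2)$, and all are independent. So $g_t$ is a standard Gaussian vector reweighted by $|\inner{g_t,e}|$. This reweighting is known from the simulation of quantum correlations \cite{DLR05}. Put
\[
H(z)=\prod_{t=1}^3\sign\inner{g_t,z}.
\]

\begin{lemma}\label{le:tilt}
For unit vectors $z,z'$ at angle $\phi$,
\[
\tfrac14(1-\cos\phi)\le\Pr[H(z)\ne H(z')]\le3\norm{z-z'}\big(\norm{z-z'}+\norm{z^\perp}\big).
\]
\end{lemma}
\begin{proof}
Project $g_1$ onto a three-dimensional space containing $e,z,z'$. The direction $\omega$ of the projection has density $2|\inner{\omega,e}|$ with respect to the uniform distribution on the sphere. The event that $\omega$ separates $z$ and $z'$ has uniform measure $\tau=\phi/\pi$. Let $P$ be its actual probability.

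On this event $|\inner{\omega,z}|\le\norm{z-z'}$. Since $\norm{e-\inner{e,z}z}=\norm{z^\perp}$, we get there $|\inner{\omega,e}|\le\norm{z-z'}+\norm{z^\perp}$. The upper bound follows from $2\tau\le\norm{z-z'}$ and a union bound over $t$.

Under the uniform distribution on the two-dimensional sphere, $|\inner{\omega,e}|$ is uniform on $[0,1]$. Hence $P\ge\int_0^\tau2t\,dt=\tau^2$, and $1-2P\le1-\phi^2/8\le\cos(\phi/2)$. By independence,
$\Pr[H(z)\ne H(z')]=\frac12\big(1-(1-2P)^3\big)\ge\frac12\big(1-\cos^2(\phi/2)\big)$, which is the lower bound.
\end{proof}

\begin{algorithm}[htb]
\caption{Odd rounding with parameter $\eta$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Compute $e$ and the decomposition $u=\ell(u)+r(u)$ for $u\in X$.
\STATE Draw independently the map $H$, a standard Gaussian vector $g$, and $T$ uniform in $(0,1)$.
\STATE {\bfseries Output:} $x(u)=\sign\inner{g,r(u)}$ if $T<s(u)$, and $x(u)=H(\ell(u))$ otherwise.
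\end{algorithmic}
\end{algorithm}

The output of Algorithm \ref{alg:round} is almost surely well defined and odd.

\begin{lemma}\label{le:cheeger}
Algorithm \ref{alg:round} satisfies $\E S(x)\ge\delta/4$ and $\E R(x)\le\kappa\,\E S(x)$, where
\[
\kappa=\frac1{1-8\sqrt\eta}\Big(\frac{2\sqrt2}\pi\sqrt{\rho\lambda}+\frac{170\lambda}\eta\Big).
\]
\end{lemma}
\begin{proof}
Fix $u,u'\in X$ and let $D=D(u,u')$. Write $s,r,\ell$ and $s',r',\ell'$ for their data, and assume $s\le s'$, so that $\norm\ell\ge\norm{\ell'}$. Let $\theta$ be the angle between $r$ and $r'$, and $\phi$ the angle between $\ell$ and $\ell'$. Distinguishing the cases $T<s$, $s\le T<s'$ and $T\ge s'$ gives
\begin{equation}\label{eq:three}
\Pr[x(u)\ne x(u')]=s\,\frac\theta\pi+\frac{s'-s}2+\norm{\ell'}^2\Pr[H(\ell)\ne H(\ell')].
\end{equation}
If $r=0$ or $\ell'=0$, the corresponding term is zero and the angle can be chosen arbitrarily.

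\emph{Upper bound.} With $t=\sin(\theta/2)$ we have $\theta/\pi=\frac2\pi\arcsin t\le\frac2\pi t+t^2$, and $st^2\le D$ by \eqref{eq:angle}. So the first term is at most $\frac2\pi\sqrt{sD}+D$. The second is at most $18D/\eta$ by Lemma \ref{le:split}. For the third we apply Lemma \ref{le:tilt} with $z=\ell'/\norm{\ell'}$ and $z'=\ell/\norm\ell$. By \eqref{eq:angle} and Lemma \ref{le:split}, this term is at most
\[
3\norm{\ell-\ell'}\big(\norm{\ell-\ell'}+\norm{y(u')}\big)\le12D+54D/\eta .
\]
Altogether \eqref{eq:three} is at most $\frac2\pi\sqrt{\min\{s,s'\}D}+85D/\eta$. With $\bar s=\sum_ip_is(v_i)$, \eqref{eq:cs} gives
\begin{equation}\label{eq:num}
\E R(x)\le\frac2\pi\sqrt{\rho\lambda\delta\bar s}+\frac{85\lambda\delta}\eta .
\end{equation}

\emph{Lower bound.} Since $\theta/\pi\ge\frac12-\frac12|\cos\theta|$, the first term is at least $\frac s2-\frac12|\inner{r,r'}|$. Using $s'-s=\norm\ell^2-\norm{\ell'}^2$ and Lemma \ref{le:tilt}, we see that \eqref{eq:three} is at least
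\[
\frac{s+s'}4-\frac{|\inner{r,r'}|}2+\frac{\norm\ell^2-\norm{\ell'}^2\cos\phi}4 .
\]
The last fraction exceeds $\frac18\norm{\ell-\ell'}^2$ by
$\frac18(\norm\ell-\norm{\ell'})(\norm\ell+\norm{\ell'}+2\norm{\ell'}\cos\phi)\ge0$.
Furthermore $\norm{\ell-\ell'}^2=4D-s-s'+2\inner{r,r'}$. Hence
\[
\Pr[x(u)\ne x(u')]\ge\frac D2+\frac{s+s'}8-\frac34|\inner{r,r'}| .
\]
Averaging and using the last claim of Lemma \ref{le:split}, we obtain
\[
\E S(x)\ge(1-8\sqrt\eta)\Big(\frac\delta2+\frac{\bar s}4\Big)\ge(1-8\sqrt\eta)\max\Big\{\frac\delta2,\ \sqrt{\frac{\delta\bar s}2}\Big\}.
\]
Together with \eqref{eq:num} and $8\sqrt\eta\le\frac12$, this proves both claims.
\end{proof}

If the vertex weights vary a lot, $\delta$ can be exponentially small, and Algorithm \ref{alg:round} may then almost always return a trivial partition. We avoid this by enumerating its four scalar parameters.

\begin{lemma}\label{le:sample}
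In randomized polynomial time one finds an admissible non-trivial $x$ with $R(x)/S(x)\le(1+1/n)\kappa$.
\end{lemma}
\begin{proof}
Condition on $g,g_1^\perp,g_2^\perp,g_3^\perp$. Let $\bar R,\bar S$ be the conditional expectations of $R(x),S(x)$, and let $\Gamma=\sum_t\norm{g_t^\perp}^2$. We claim that the conditional probability of $x_i\ne x(e)$ is at most $4(1+2\Gamma)D(v_i,e)$. This is clear if $D(v_i,e)>\frac14$. Otherwise $a(v_i)\ge\frac12$. As $x(e)=\prod_t\sign\xi_t$, the event then requires $T<s(v_i)$, or $|\xi_t|\le2\norm{g_t^\perp}\norm{y(v_i)}$ for some $t$. Since $\Pr[|\xi_t|\le\tau]\le\tau^2/2$, its probability is at most $s(v_i)+2\Gamma\norm{y(v_i)}^2\le(1+2\Gamma)\sigma_i$, which proves the claim.

It follows that $\bar S\le8(1+2\Gamma)\delta$, and so $\E\bar S^2=O(n^2\delta^2)$. Put $Z=\bar S-\bar R/((1+1/n)\kappa)$. By Lemma \ref{le:cheeger},
\[
\frac\delta{4(n+1)}\le\E Z\le\E\big[\bar S\,\ones_{Z>0}\big]\le O(n\delta)\sqrt{\Pr[Z>0]} .
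\]
Thus $Z>0$ with probability $\Omega(n^{-4})$. Each of $T,\xi_1,\xi_2,\xi_3$ has at most $n$ breakpoints, so we can list the at most $(n+1)^4$ sign vectors of positive conditional probability. If $Z>0$, one of them satisfies $R(x)<(1+1/n)\kappa S(x)$, and it is in particular non-trivial. Polynomially many repetitions suffice.
\end{proof}

\subsection{The quality guarantee}

We can now prove the main result. Recall that $\lambda\le\lambda^*_\gamma$ is the value of the convex relaxation.

\begin{theorem}\label{th:main}
There are an absolute constant $c$ and a randomized polynomial-time algorithm with the following property. For any number of constraints and any $\gamma\in[0,\infty]$, it returns with high probability a non-trivial partition $(C,\overline C)$ such that
\begin{enumerate}
\item[(a)] $\hat F_\gamma(C)\le c\sqrt{\log n}\;\lambda$,
\item[(b)] $\hat F_\gamma(C)\le c\,\big(\sqrt k+\sqrt{\rho/\mu_k}\big)\,\lambda$ for all $2\le k\le n$,
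\item[(c)] $\hat F_\gamma(C)\le\frac{2\sqrt2}\pi\sqrt{\rho\lambda}+c\,\rho^{1/3}\lambda^{2/3}$.
\end{enumerate}
For $\gamma=\infty$ the partition is consistent, $\hat F_\gamma(C)=\Ncut(C)$ and $\lambda\le\lambda^*$. For finite $\gamma$ the constraints may be inconsistent, $\hat F_\gamma(C)=F_\gamma(\ones_C)$ and $\lambda\le\min_fF_\gamma(f)$.
\end{theorem}
\begin{proof}
We compute an admissible partition for each bound and return the best one.

For (a), use (R1) and (R2) in Lemma \ref{le:switch}.

If $\lambda/\rho<n^{-6}$, then (c) follows from (a). Otherwise use Lemma \ref{le:sample} with $\eta=\frac1{256}(\lambda/(2\rho))^{1/3}$, which is allowed by Lemma \ref{le:basic}. Both $1/n$ and $\sqrt\eta$ are $O((\lambda/\rho)^{1/6})$, and $\lambda/\eta=O(\rho^{1/3}\lambda^{2/3})$. This gives (c).

For (b), fix $k$. If $\mu_k\ge120\lambda$, use Lemma \ref{le:spectral} in Lemma \ref{le:switch}. If $\mu_k<120\lambda$, then (c) and $\lambda\le2\rho$ give the bound $O(\sqrt{\rho\lambda})=O(\lambda\sqrt{\rho/\mu_k})$.

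The last two statements follow from Lemma \ref{le:basic} and \eqref{eq:RH}.
\end{proof}

Bound (b) covers the situation in which clustering is most meaningful. Suppose that $b=d$ and that the graph has a bounded number of clusters, in the sense that $\mu_k=\Omega(1)$ for some $k=O(1)$. Then the hard problem is approximated within a constant factor, whatever the constraints are. Note also that $\lambda$ is a computable lower bound for judging the output of any other method. For finite $\gamma$, starting the descent method of \cite{RH12} at $\ones_C$ preserves all three bounds.

\section{Constrained versus Unconstrained Normalized Cut Problem}

We now take $\gamma=\infty$ and ask how far Theorem \ref{th:main} can be improved. The constrained problem contains two simpler ones. One is the unconstrained normalized cut problem with vertex weights. The other is the \emph{constrained minimum cut problem}, which is to minimize $\cut(C)$ over all consistent partitions, trivial ones included. To see this, add a copy of $G$ and a cannot-link between each vertex and its copy. All consistent partitions then have the same value of $\bal$. Here and below, connectivity is restored by edges of negligible weight.

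Any approximation factor for the constrained problem thus carries over to these two problems. The converse holds up to constants. In particular, the order of the factor in (a) can be improved if and only if it can be improved for both special cases.

\begin{theorem}\label{th:blackbox}
Suppose that, on graphs with at most $n$ vertices, the constrained minimum cut can be approximated within a factor $\alpha$ and the unconstrained normalized cut with vertex weights within a factor $\beta$, both in polynomial time. Then the constrained normalized cut can be approximated within a factor $16\alpha+12\beta$ in polynomial time.
\end{theorem}
\begin{proof}
The proof of Lemma \ref{le:switch} is valid for every feasible $v$. Let $v$ be the sign vector of an optimal consistent partition, so that $\lambda=\lambda^*$. The first algorithm gives a consistent $x$ with $R(x)\le\alpha R(v)$. Let $W$ be saturated and satisfy \eqref{eq:W}. Then $z$ is a non-trivial partition of $W$ into saturated sets, and the fraction on the right of \eqref{eq:sparse} is the ratio of this partition. Merge each component of the constraint graph in $(W,h,p)$ into one vertex, as in \cite[Section 2.2]{RH12}. The second algorithm then finds a saturated $A$ satisfying \eqref{eq:sparse}. If the merged graph is disconnected, one of its components serves as $A$.

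The unknown $v$ enters the procedure only through the number $\delta$ in the stopping rules. So we continue until $W$ is a single component of the constraint graph, and return the best non-trivial partition among $x$ and the sign vectors belonging to the intermediate sets $Y$.
\end{proof}

Next we turn to (c). Let $\bar\rho=\vol(V)/\gvol(V)\le\rho$. For one cannot-link and $\lambda^*\le\bar\rho$, the algorithm of \cite{KW16} achieves $O(\sqrt{\bar\rho\lambda^*})$. Part (ii) below shows that this guarantee does not extend to many cannot-links, so $\rho$ cannot be replaced by $\bar\rho$.

\begin{theorem}\label{th:hard}
Assume the Unique Games Conjecture and $\mathrm{NP}\not\subset\mathrm{BPP}$. Let $c'<2\sqrt2/\pi$ and $t_0>0$. No randomized polynomial-time algorithm finds a consistent partition with
\begin{enumerate}
\item[(i)] $\Ncut(C)\le c'\sqrt{\lambda^*}$ on all instances with $b=d$ and $\lambda^*\le t_0$, or
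\item[(ii)] $\Ncut(C)=O(\sqrt{\bar\rho\lambda^*})$ on all instances with $\lambda^*\le\bar\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a bipartition of a weighted graph $J$, let $U$ be the fraction of the edge weight which is not cut. Under the conjecture, for all $\varepsilon\in(0,\frac12)$ and $\zeta>0$, it is NP-hard to distinguish $\min U\le\varepsilon$ from $\min U\ge\frac1\pi\arccos(1-2\varepsilon)-\zeta$ \cite{KKMO07,MOO10}. For small $\zeta$ the latter number exceeds $\frac2\pi\sqrt\varepsilon$.

Let $G$ have two vertices $i^+,i^-$, joined by a cannot-link, for each non-isolated vertex $i$ of $J$. For each edge $ij$ of $J$, add edges $i^+j^-$ and $i^-j^+$ of the same weight. Take $b=d$. The consistent partitions of $G$ correspond to the bipartitions of $J$. They have $\cut=U\vol(V)$ and $\bal=\vol(V)/2$, so $\Ncut=2U$. It is thus hard to distinguish $\lambda^*\le2\varepsilon$ from $\lambda^*>\frac{2\sqrt2}\pi\sqrt{2\varepsilon}$. Taking $2\varepsilon<t_0$ proves (i).

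For (ii), add one unconstrained vertex of negligible degree, with its vertex weight chosen so that $\bar\rho=3\varepsilon$. This multiplies $\bal$ by a factor in $[1,2]$, so $U\le\Ncut\le2U$. If $\min U\le\varepsilon$, then $\lambda^*\le\bar\rho$ and the algorithm finds a bipartition with $U=O(\varepsilon)$. For small $\varepsilon$ this is below $\frac2\pi\sqrt\varepsilon$, so the algorithm distinguishes the two cases.
\end{proof}

The restriction to two clusters is also necessary for general hard constraints. For three or more clusters, deciding whether a consistent partition exists contains graph coloring and is already NP-hard.

\end{document}
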